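\documentclass[pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{method}{Algorithm}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\Oc}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Quantum Gradient Descent One Amplitude at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nghiem [arXiv:2412.18309] gave quantum circuits, of depth and width logarithmic in the number of variables, that block-encode the result of $T$ steps of gradient descent. They apply to sums of monomials and to separable functions, and they invoke the quantum singular value transformation several times in every step. We derive the same bounds by a short argument about real numbers. For sums of monomials, signal processing is replaced by one Grover iteration and a power series with nonnegative coefficients. For separable functions, the whole descent is a single polynomial, which is implemented once. This lowers the dependence on the precision from $\log^T(1/\epsilon)$ to $\log(1/\epsilon)$. Our bounds include the error accumulated over all steps, and the number of qubits does not depend on $T$.
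\end{abstract}
\maketitle

\section{Introduction}

A quantum computer can hold $n$ numbers in the amplitudes of $\log n$ qubits, and many quantum algorithms are ways of computing with numbers stored in this form. For linear algebra, the standard language is that of block encodings and the quantum singular value transformation (QSVT) \cite{low2019,gilyen2019}. Nonlinear iterations are harder, because each step must call the previous one several times.

Gradient descent is a basic example. Rebentrost et al.~\cite{rebentrost2019} treated homogeneous polynomials of even degree whose coefficients are supplied by an oracle. Deiml and Peterseim \cite{deiml2024} treated fixed-point and Newton iterations by estimating and amplifying amplitudes between steps. Nghiem \cite{nghiem2024} dispensed with the coefficient oracle by placing the iterate on the diagonal of a matrix and updating that matrix with QSVT. A sequel \cite{nghiem2025} applies this method to other objectives, on a number of qubits that grows linearly with the number of steps.

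In this work, we give a simpler proof of the result of Ref.~\cite{nghiem2024}. A block encoding of a diagonal matrix can be assembled from a list of circuits, each having one prescribed amplitude. It is therefore enough to compute with single amplitudes, and the gradient never has to be built as a matrix. From outside we use only textbook gate decompositions and three classical facts, due to Hoeffding, Chebyshev, and Fej\'er and Riesz. The generic case needs only the gate decompositions.

Section~\ref{sec:review} reviews the problem and states the theorem. Section~\ref{sec:framework} proves it for the two types of function in turn. Section~\ref{sec:discussion} discusses the hypotheses and compares the proofs, and Section~\ref{sec:conclusion} concludes. The standard facts are stated in Appendix~\ref{sec:prelim}.

\section{Review of Gradient Descent and Previous Work}
\label{sec:review}

Given $f:\mathbb{R}^n\to\mathbb{R}$, a step size $\eta>0$ and $T\ge1$, gradient descent computes
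\begin{equation}
\xbf_{t+1}=\xbf_t-\eta\nabla f(\xbf_t),\qquad 0\le t<T.
\end{equation}
We adopt the setting of Ref.~\cite{nghiem2024}. The iterates $\xbf_0,\dots,\xbf_T$ lie in $\mathscr{D}=[-1/2,1/2]^n$, and $\|\nabla f\|_2\le M$ on $\mathscr{D}$. The dimension $n\ge2$ is a power of two. The starting point consists of the real amplitudes
\begin{equation}
x_{j,0}=\bra{j}U_0\ket{0},\qquad 0\le j<n,
\end{equation}
of a given constant-depth circuit $U_0$ on $\log_2n+\Oc(1)$ qubits. The spare qubits permit $\|\xbf_0\|_2<1$. Two types of function are considered.
\begin{itemize}
\item \emph{Generic}: $f$ is a linear combination of $K$ monomials, each of degree at most $d$ in at most $v$ variables, where $d,v\ge1$. The step size is $\eta=1/(2MK)$.
\item \emph{Separable}: $f=\sum_j\mathscr{F}(x_j)$. As in Ref.~\cite{nghiem2024}, the iteration uses a polynomial $\mathcal{P}$ in place of $\mathscr{F}'$, and we identify the two. Put $D=\max(1,\deg\mathcal{P})$.
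\end{itemize}

Write $\ell=\ln(1/\epsilon)$, where $\epsilon$ is below a suitable constant. The letters $C,C'$ denote constants. Algorithms 2 and 3 of Ref.~\cite{nghiem2024} assert depths $\Oc((K^2dv^2\ell)^T\log n)$ and $\Oc((D\ell)^T\log n)$, on $\Oc(\log(nvK))$ and $\Oc(\log n)$ qubits respectively. Their circuits presuppose the following normalizations.
\begin{itemize}
\item[(N1)] Generic case: for each $j$, the absolute values of the coefficients of $\eta\,\partial_jf$ sum to at most $1/2$.
\item[(N2)] Separable case: $|\eta\mathcal{P}|$ is bounded by a constant on $[-1,1]$.
\end{itemize}
Indeed, Algorithm 1 there inserts each of the at most $K$ coefficients of $\partial_jf/M$ by a scaling that can only shrink. Algorithm 3 applies QSVT to $\mathcal{P}/M$, which must be bounded on $[-1,1]$, and then multiplies by $\eta M$ at constant cost. To keep the iterates in $\mathscr{D}$, that paper also imposes the initial condition $\|\xbf_0\|_2+\eta MT\le1/2$.

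\begin{theorem}\label{thm:main}
An $\epsilon$-approximate block encoding of $\diag(\xbf_T)$ can be implemented on $\Oc(\log n)$ qubits. The number of gates, and hence the depth, is
\begin{itemize}
\item[(a)] $\Oc(B\log n)$ with $B=(K^2dv^2\ell)^T$, in the generic case;
\item[(b)] $\Oc((CD)^T\ell\log n)$, and in particular $\Oc((D\ell)^T\log n)$, in the separable case, if either (N2) holds or $\eta MT\le1/2$.
\end{itemize}
\end{theorem}

Under (N1) and (N2), no expensive classical simulation is concealed in these circuits. They use $U_0$ only as a subroutine, except in case (a) with $n\le B$, where simulating $U_0$ itself costs $\Oc(B\log n)$ arithmetic operations.

\section{Scalar Framework for Quantum Gradient Descent}
\label{sec:framework}

Call $\bra{0}V\ket{0}$ the \emph{amplitude} of a circuit $V$. Let $X^j$ flip the qubits at which $j$ has binary digit $1$. Then $X^jU_0$ has amplitude $x_{j,0}$. The following observation is our only use of block-encoded matrices.

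\begin{lemma}[Assembly]\label{lem:assembly}
Let $V_0,\dots,V_{n-1}$ be circuits with amplitudes $y_0,\dots,y_{n-1}$. Suppose that for $j$ outside a set $J$ they are one common circuit, up to layers $X^j$. Let $G$ be the total gate count of the common circuit and of the $V_j$ with $j\in J$. Then $\diag(\ybf)$ has an exact block encoding with $\Oc(G+|J|\log n)$ gates and $\Oc(\log n)$ additional qubits.
\end{lemma}
\begin{proof}
The block encoding is $\sum_jV_j\otimes\ket{j}\bra{j}$. For each $j\in J$, apply $V_j$ if the index register holds $j$. If it holds no element of $J$, apply the common circuit, with $X^j$ implemented by CNOT gates from the index register. Each comparison is computed into a flag, and later erased, with $\Oc(\log n)$ gates.
\end{proof}

It remains to find circuits $V_j$ whose amplitudes are within $\epsilon$ of $x_{j,T}$.

\subsection{Generic case}

Let $J$ be the set of variables that occur in $f$, so that $|J|\le Kv$. \emph{The other coordinates never move}, and for them we take $V_j=X^jU_0$.

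For $j\in J$ we could take a one-qubit rotation with amplitude $x_{j,T}$. This gives an exact block encoding with $\Oc(Kv\log n)$ gates on $\Oc(\log n)$ qubits, which already proves Theorem~\ref{thm:main}(a) as a statement about circuits. To find the angles, one computes $|J|$ amplitudes of $U_0$ and runs the descent on them, in $\Oc(n\log n+TKvd)$ arithmetic operations. That is within $\Oc(B\log n)$ when $n\le B$. For larger $n$, we now build $V_j$ without knowing any amplitude.

Put $\tau(a)=3a-4a^3$. A \emph{formula} is a tree whose leaves are the inputs $x_{j,0}$ or constants in $[-1,1]$, and whose inner nodes compute
\begin{equation}
ab,\qquad pa+(1-p)b\quad(0\le p\le1),\qquad\text{or}\qquad\tau(a).
\end{equation}
A leaf has \emph{size} $1$. The size of an inner node is $1$ plus the sizes of its children, where the child of a $\tau$ node is counted three times.

\begin{lemma}[Formulas are amplitudes]\label{lem:formula}
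The value of a formula of size $s$ is the amplitude of a circuit with $\Oc(s\log(ns))$ gates on $\Oc(\log(ns))$ qubits. The circuit uses $U_0$ only through controlled calls to $U_0^{\pm1}$.
\end{lemma}
\begin{proof}
Adjoin to the register of $U_0$ a label register that names a node $\nu$, with label $0$ for the root. Write $\ket{\bar\nu}=\ket{\nu}\ket{0}$. We construct a unitary $A_\nu$ that is the identity on labels outside the subtree of $\nu$, and such that $\bra{\bar\nu}A_\nu\ket{\bar\nu}$ is the value of $\nu$.

At a leaf, apply $X^jU_0$ or a rotation, conditioned on the label. Otherwise, let the children be $\mu$ and (if present) $\mu'$, with values $a$ and $b$. Let $A$ be $A_\mu$ conjugated by the transposition of $\ket{\bar\mu}$ and $\ket{\bar\nu}$, and define $A'$ from $A_{\mu'}$ in the same way.
\begin{itemize}
\item For $ab$, use $A'A$. The part of $A\ket{\bar\nu}$ orthogonal to $\ket{\bar\nu}$ lies in the subtree of $\mu$, where $A'$ is the identity.
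\item For $pa+(1-p)b$, use $S^\dagger A_\mu A_{\mu'}S$, where $S$ sends $\ket{\bar\nu}$ to $\sqrt p\ket{\bar\mu}+\sqrt{1-p}\ket{\bar\mu'}$ and acts only on these three states.
\item For $\tau(a)$, use $RARA^\dagger RA$ with $R=I-2\ket{\bar\nu}\bra{\bar\nu}$. Expanding the reflections gives $-(a-2a-2a+4a^3)=\tau(a)$.
\end{itemize}
In all there are $\Oc(s)$ leaf operations and two-level unitaries, each of cost $\Oc(\log(ns))$.
\end{proof}

These three rules are scalar forms of the product of block encodings \cite{gilyen2019}, the linear combination of unitaries \cite{childs2012}, and the Grover iteration \cite{brassard2002}. We combine workspaces by direct sum, as is done for transducers \cite{belovs2024}.

A convex combination produces only half of the next iterate, so we need a way to double. The next identity is a cubic analogue of the series that Dale, Jennings and Rudolph used to double a probability \cite{dale2015}.

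\begin{lemma}[Doubling]\label{lem:double}
There are $c_k\ge0$ with $\sum_{k\ge1}c_k\le1$ such that $2z=\sum_{k\ge1}c_k\,\tau(z)^k$ for all $|z|\le1/2$.
\end{lemma}
\begin{proof}
Start from the polynomial $p(w)=0$ and iterate $p\mapsto\frac23w+\frac13p^3$. By induction the coefficients are nonnegative, never decrease, and sum to at most $1$. Their limits $c_k$ define a series $p:[-1,1]\to[-1,1]$ with $p-\frac13p^3=\frac23w$. For $w=\tau(z)$, the number $2z$ solves the same equation, and $y\mapsto y-\frac13y^3$ is injective on $[-1,1]$.
\end{proof}

We now truncate this series. The factors that appear only in high powers have little influence, so we compute them less accurately.

\begin{lemma}[Descent as a formula]\label{lem:descent}
Assume (N1) and put $r=3/4$. For all $j$, $0\le t\le T$ and integers $m\ge1$, there is a formula of size at most $(CKd)^t\binom{m+15t}{t}$ whose value is within $r^m/48$ of $x_{j,t}$. The formula does not depend on $\xbf_0$.
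\end{lemma}
\begin{proof}
For $t=0$, take a leaf. To pass from $t$ to $t+1$, let $h(\ybf)=\frac12(y_j-\eta\,\partial_jf(\ybf))$. By (N1), $h$ is a convex combination of $0$ and at most $K+1$ signed monomials. So $\tau(h)$ has a formula of size $\Oc(Kd)$ in $\ybf$. On $[-r,r]^n$ with the maximum norm, a monomial of degree $k$ has Lipschitz constant at most $kr^{k-1}<2$, so $h$ is $1$-Lipschitz there.

Put $w=\tau(h(\xbf_t))$. Since $h(\xbf_t)=x_{j,t+1}/2\in[-1/4,1/4]$, we have $|w|\le11/16$, and Lemma~\ref{lem:double} gives $x_{j,t+1}=\sum_kc_kw^k$. Let $w_i$ be the result of substituting into $\tau(h)$ the formulas for $\xbf_t$ with accuracy $r^i/48$. As $|\tau'|\le3$ on $[-1/2,1/2]$, we get $|w_i-w|\le r^i/16$, and hence $|w_i|\le r$. With $N=m+14$, take
\begin{equation}\label{eq:horner}
y=\sum_{k=1}^Nc_k\,w_Nw_{N-1}\cdots w_{N-k+1}.
\end{equation}
The $k$th product differs from $w^k$ by at most $r^{k-1}\sum_{i>N-k}r^i/16=r^N/4$, and each omitted power has $|w|^k\le r^N$. Since $\sum_kc_k\le1$, it follows that $|y-x_{j,t+1}|\le r^N\le r^m/48$.

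Horner's rule, $y=w_N\big(c_1+(1-c_1)\,w_{N-1}(\cdots)\big)$, writes \eqref{eq:horner} with $\Oc(N)$ products and convex combinations and uses each $w_i$ once. For $C$ large enough, the size is therefore at most
\[
(CKd)^{t+1}\sum_{i=1}^{m+14}\binom{i+15t}{t}\le(CKd)^{t+1}\binom{m+15(t+1)}{t+1}.\qedhere
\]
\end{proof}

\begin{method}[Generic case, for $n>B$ under (N1)]\label{alg:generic}\leavevmode
\begin{enumerate}
\item For each $j\in J$, take the formula of Lemma~\ref{lem:descent} with $t=T$ and $m=\lceil4\ell\rceil$. Its error is at most $\epsilon$, because $r^4<1/e$.
\item Turn it into a circuit $V_j$ by Lemma~\ref{lem:formula}.
\item Apply Lemma~\ref{lem:assembly}, with $V_j=X^jU_0$ for $j\notin J$.
\end{enumerate}
\end{method}

By $\binom aT\le(ea/T)^T$, each formula has size at most
\begin{equation}\label{eq:size}
s=\big(C'Kd\,(1+\ell/T)\big)^T.
\end{equation}
For $\ell\ge C'$ this gives $Kvs\le B\,(C'/\ell+C'/T)^T\le e^{C'}B$. Since $B<n$, we also have $\log(ns)=\Oc(\log n)$. Thus Algorithm~\ref{alg:generic} uses $\Oc(B\log n)$ gates and $\Oc(\log n)$ qubits, as required.

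\subsection{Separable case}

Now every coordinate moves, but all follow the same map $g(x)=x-\eta\mathcal{P}(x)$. We compose the $T$ steps first and build a circuit once. For the circuit we use quantum signal processing. The following argument is known \cite{low2019,haah2019,motlagh2024}, and we include it to keep the proof self-contained.

\begin{lemma}[Bounded polynomials are amplitudes]\label{lem:qsp}
Let $Q$ be a real polynomial of degree at most $N\ge1$ with $|Q|\le1$ on $[-1,1]$. There is a circuit on $\Oc(q)$ qubits, made of $\Oc(Nq)$ gates and $\Oc(N)$ controlled calls to $V^{\pm1}$, that has amplitude $Q(x)$ whenever the $q$-qubit circuit $V$ has real amplitude $x$.
\end{lemma}
\begin{proof}
Put $\ket{o}=\ket{+}\ket{0}$, $Y=\ket0\bra1\otimes V+\ket1\bra0\otimes V^\dagger$ and $W=Y(2\ket o\bra o-I)$. Then $Y^2=I$ and $\bra oY\ket o=x$, so $\frac12(W+W^{-1})\ket o=x\ket o$.

The polynomial $p(z)=z^NQ((z+z^{-1})/2)$ has $|p|\le1$ on the unit circle. By Fej\'er--Riesz, it is the first entry of a vector $\phi(z)=\sum_{k=0}^{2N}\phi_kz^k\in\mathbb{C}^2$ that has norm $1$ on the circle. The top coefficient of $\|\phi\|^2$ vanishes, so $\phi_0\perp\phi_{2N}$. Choose a unitary $R_{2N}$ whose inverse takes these two vectors to multiples of $\ket0$ and $\ket1$ respectively. Then $\diag(1,z^{-1})R_{2N}^\dagger\phi(z)$ is again a polynomial of norm $1$, of degree at most $2N-1$. Repeating this gives
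\[
p(z)=\bra0R_{2N}\diag(1,z)\cdots R_1\diag(1,z)R_0\ket0.
\]
Replace each $\diag(1,z)$ by a controlled $W$, and append $W^{-N}$. The expectation of this circuit in the state $\ket0\ket o$ is $\bra oW^{-N}p(W)\ket o=Q(x)$. Conjugating by one Hadamard gate makes it the amplitude.
\end{proof}

The iterated polynomial $g^{\circ T}$ can be huge at points whose orbits leave $[-1,1]$. We suppress it there with a polynomial weight made from binomial tails, the usual device for amplifying a gap \cite{buhrman2007}. The iterates themselves remain exact, so no error propagates.

\begin{lemma}[Descent as one polynomial]\label{lem:weight}
Fix $\Lambda\ge2$. Let $g$ and $u_0$ be real polynomials of degrees at most $D$ and $1$, both bounded by $\Lambda$ on $[-1,1]$. Put $u_{t+1}=g(u_t)$, and let $E$ be the set of $x\in[-1,1]$ with $|u_t(x)|\le1/2$ for all $t\le T$. There is a polynomial $Q$ of degree $\Oc((CD)^T\ell)$ with $|Q|\le1$ on $[-1,1]$ and $|Q-u_T|\le\epsilon$ on $E$. The constants depend only on $\Lambda$.
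\end{lemma}
\begin{proof}
Put $\kappa=1/(4\Lambda^2)\le1/16$, $\delta_N=e^{-2\kappa^2N}$ and $\sigma_N(y)=\sum_{k\ge(1-3\kappa)N}\binom Nky^k(1-y)^{N-k}$. For $1\le b\le\kappa N$,
\begin{equation}\label{eq:tails}
\sigma_N(y)\ge1-\delta_N\ \text{ on }[1-2\kappa,1],\qquad\sigma_N(y)\le(2y)^b\delta_N\ \text{ on }[0,1-4\kappa].
\end{equation}
The first bound is Hoeffding's inequality. The second follows from that inequality at $y=1-4\kappa$, because every term of $\sigma_N(y)/y^b$ is increasing on $[0,1-4\kappa]$.

Call a polynomial $\alpha$ a \emph{weight} for $u_t$ if $0\le\alpha\le1$ and $|\alpha u_t|\le\Lambda$ on $[-1,1]$, and $\alpha\ge1-\kappa$ on $E$. The constant $1$ is a weight for $u_0$. Given a weight $\alpha$ for $u_t$, put
\[
y=\alpha\,(1-\alpha^2u_t^2/\Lambda^2),\qquad\beta=\sigma_N(y).
\]
Both map $[-1,1]$ into $[0,1]$. On $E$ we have $y\ge(1-\kappa)^2\ge1-2\kappa$. Wherever $|u_t|\ge1$, we have $y\le\alpha-4\kappa\alpha^3\le1-4\kappa$ and $y\le\alpha\le\Lambda/|u_t|$. So \eqref{eq:tails} gives
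\begin{equation}\label{eq:beta}
\beta\ge1-\delta_N\ \text{ on }E,\qquad\beta\,|u_t|^b\le(2\Lambda)^b\delta_N\ \text{ wherever }|u_t|\ge1.
\end{equation}

For $t<T$, take $b=D$ and an admissible $N=\Oc(D)$ with $(4\Lambda)^D\delta_N\le\kappa$. Chebyshev's bound gives $|g(u)|\le\Lambda(2|u|)^D$ for $|u|\ge1$, while $|g(u)|\le\Lambda$ for $|u|\le1$. By \eqref{eq:beta}, $\beta$ is then a weight for $u_{t+1}$. For $t=T$, take $b=1$ and an admissible $N=\Oc(\ell)$ with $2\Lambda\delta_N\le\epsilon$. By \eqref{eq:beta}, $Q=\beta u_T$ satisfies both required bounds.

Finally, $\deg\beta\le3N(\deg\alpha+D^t)$. Thus each of the $T$ steps multiplies $\deg\alpha+D^t$ by $\Oc(D)$, and the passage to $Q$ multiplies it by $\Oc(\ell)$.
\end{proof}

\begin{method}[Separable case, under (N2)]\label{alg:separable}\leavevmode
\begin{enumerate}
\item Take $Q$ from Lemma~\ref{lem:weight} with $g(x)=x-\eta\mathcal{P}(x)$ and $u_0(x)=x$. Every $x_{j,0}$ lies in $E$, so $|Q(x_{j,0})-x_{j,T}|\le\epsilon$.
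\item Let $V_j$ be the circuit of Lemma~\ref{lem:qsp} with $V=X^jU_0$.
\item Apply Lemma~\ref{lem:assembly} with $J=\emptyset$.
\end{enumerate}
\end{method}

This uses $\Oc((CD)^T\ell\log n)$ gates and $\Oc(\log n)$ qubits. For $\ell\ge C$ we have $(CD)^T\ell\le C(D\ell)^T$, so Theorem~\ref{thm:main}(b) holds under (N2).

Suppose instead that $\eta MT\le1/2$. The gradient bound at constant vectors gives $|\mathcal{P}|\le M/\sqrt n$ on $[-1/2,1/2]$, so each coordinate moves by at most $1/(2\sqrt n)$ in total. Let $J$ consist of the indices with $|x_{j,0}|>1/8$, or of all indices if $n<16$. Then $|J|<64$, and for $j\in J$ we use a rotation with amplitude $x_{j,T}$. The other coordinates stay in $[-1/4,1/4]$. For them, apply Lemma~\ref{lem:weight} with $u_0(x)=2x$, $g(u)=u-2\eta\mathcal{P}(u/2)$ and $\Lambda=2$, and then Lemma~\ref{lem:qsp} to $Q/2$. Lemma~\ref{lem:assembly} completes the proof of Theorem~\ref{thm:main}. \qed

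\section{Discussion}
\label{sec:discussion}

\noindent\textbf{Initial condition and normalization.} Algorithms~\ref{alg:generic} and \ref{alg:separable} need the iterates to stay in $\mathscr{D}$, but they do not need the initial condition of Ref.~\cite{nghiem2024}, which in the generic case forces $T\le K$. When (N1) or (N2) fails, the circuits of Theorem~\ref{thm:main} contain angles computed from amplitudes of $U_0$. These are immediate for the uniform starting point proposed in Ref.~\cite{nghiem2024}, but for general $U_0$ we obtain them by a simulation of cost $\Oc(n\log n)$.

If $U_0$ may be used only as a subroutine, some normalization outside $\mathscr{D}$ is necessary. The polynomial $g(x)=\frac12\cos(D\arccos2x)$ preserves $[-1/2,1/2]$, yet it changes by $1$ between two points at distance $\Oc(D^{-2})$. Rotations with these two amplitudes are $\Oc(D^{-2})$ apart in norm. A single step with error $1/4$ therefore needs $\Omega(D^2)$ calls.

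\medskip
\noindent\textbf{Obtaining the solution state.} Our output is the same block encoding as in Ref.~\cite{nghiem2024}. Applying it to the uniform superposition and postselecting the ancillas gives, up to the encoding error, a state proportional to $\xbf_T$ with probability $\|\xbf_T\|_2^2/n$. That paper suggests heuristically that this probability is constant. We make no such claim, since under its initial condition the probability is at most $1/(4n)$.

\medskip
\noindent\textbf{Comparison to Ref.~\cite{nghiem2024}.} The original proof starts from the diagonal encoding theorem of Ref.~\cite{rattew2023}. It isolates and relocates matrix entries, builds a gradient matrix for each monomial, amplifies each of these by QSVT, adds them, and amplifies again. Here the encoding theorem is replaced by $X^jU_0$, an instance of the familiar CNOT circuit for entrywise products (see Ref.~\cite{deiml2024}). The relocations and gradient matrices disappear, and Lemma~\ref{lem:double} replaces both amplifications. In the separable case, one use of Lemma~\ref{lem:qsp} replaces $T$ nested rounds of transformation, scaling, addition and amplification. The principle of composing before compiling also underlies Refs.~\cite{belovs2024,low2026}.

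The original proof also carries the same $\epsilon$ and the same ancilla count from one step to the next, although both grow when its subroutines are nested. Lemmas~\ref{lem:descent} and \ref{lem:weight} bound the final error, and our qubit counts cover the whole circuit.

\medskip
\noindent\textbf{Potential improvement.} The bound \eqref{eq:size} already lowers the cost per step from $K^2dv^2\ell$ to $\Oc(Kd(1+\ell/T))$. We do not know an equally short argument that gives Algorithm~\ref{alg:generic} a single factor of $\ell$. Neither bound implies a quantum speedup in the generic case: given the at most $Kv$ starting values that matter, a classical computer runs the descent in time independent of $n$.

\section{Conclusion}
\label{sec:conclusion}

The depth and space bounds of Ref.~\cite{nghiem2024} follow from two facts about real numbers. In the generic case, each moving coordinate is approximated by a small formula in products, averages and $3a-4a^3$. In the separable case, all coordinates are approximated by one bounded polynomial. Lemmas~\ref{lem:descent} and \ref{lem:weight} never use that the update is a gradient, so they apply equally to other polynomial iterations with the same normalizations.

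\appendix
\section{Preliminaries}
\label{sec:prelim}

\begin{definition}[Block encoding]
A unitary $U$ is an $\epsilon$-approximate block encoding of $A$ if $\|(\bra0\otimes I)U(\ket0\otimes I)-A\|\le\epsilon$ in operator norm. It is exact if $\epsilon=0$.
\end{definition}

\noindent\textbf{Gates.} As in Ref.~\cite{nghiem2024}, arbitrary one- and two-qubit gates are available exactly. Adding one control to a circuit multiplies its gate count by a constant. A one-qubit gate with $q$ controls costs $\Oc(q)$ gates and $\Oc(q)$ scratch qubits, which are returned to $\ket0$ and reused \cite{nielsen}. A unitary acting on only two basis states of $q$ qubits has the same cost, since $\Oc(q)$ CNOT gates make the two states differ in a single bit.

\medskip
\noindent\textbf{Hoeffding's inequality \cite{hoeffding}.} If $Z$ is binomial with parameters $N$ and $y$, and $\kappa>0$, then each of $\Pr[Z\ge(y+\kappa)N]$ and $\Pr[Z\le(y-\kappa)N]$ is at most $e^{-2\kappa^2N}$.

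\medskip
\noindent\textbf{Chebyshev's bound \cite{rivlin}.} If a real polynomial $g$ of degree at most $D$ has $|g|\le\Lambda$ on $[-1,1]$, then $|g(u)|\le\Lambda(2|u|)^D$ for all real $u$ with $|u|\ge1$.

\medskip
\noindent\textbf{Fej\'er--Riesz theorem \cite{szego}.} A Laurent polynomial $\sum_{|k|\le m}a_kz^k$ that is nonnegative on the unit circle equals $|\tilde p(z)|^2$ there, for some polynomial $\tilde p$ of degree at most $m$. Lemma~\ref{lem:qsp} applies this to $1-|p(z)|^2$.

\end{document}
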